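\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
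\newcommand{\cN}{\mathcal{N}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}

\title{Exact Limits of Input Quantization Compensation\\ for Almost Every Unstable Discrete-Time Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which target sets can be made attractive by compensating the input quantizer of an unstable discrete-time linear plant, when the compensator may be any causal nonlinear law. The result holds for all plants outside a Lebesgue null set, of any order and with any number of inputs. We assume an observable plant and a stabilizing linear controller whose output matrix has full row rank. Let $M$ be the product of the moduli of the unstable poles. An open set of plant states and inputs contains a compact set that can be made uniformly globally finite-time attractive if and only if the number of periodic solutions in some compact subset has exponential growth rate larger than $M$. For the same plants, any $N$ prescribed quantizer values can keep an open set of states bounded if and only if $N>M$, so the data-rate bound is attained by a fixed actuator. The proof rests on a covering theorem, which gives interior points of homogeneous self-affine sets for almost every spectrum above the volume threshold. An example shows that the null set cannot be removed.
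\end{abstract}

\noindent\emph{Keywords:} Quantized control, anti-windup-like compensation, data-rate theorem, self-affine sets.

\section{Introduction}
\subsection{Background and motivation}
Uniform quantization prevents the asymptotic stabilization of an unstable linear plant and can produce chaotic motion near the equilibrium \citep{del}. The design goal is then to confine the state to a small set. To this end, \citet{aft} add to a given linear controller a static loop driven by the quantization error. They derive matrix inequalities under which an ellipsoid inside a prescribed target set is attractive in finite time. These conditions are only sufficient. When they fail, one does not know whether the cause is the Lyapunov function, the structure of the compensator, or the quantizer itself. The present paper identifies the limit imposed by the quantizer itself.

Earlier work treats particular structures. \citet{as} find the optimal linear dynamic quantizer for approximating the unquantized response of a minimum phase plant, and \citet{oka} considers periodic plants. For single-input plants, \citet{pb} construct invariant sets and bound their size from below, and \citet{fz} relate the number of levels to the convergence time.

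A general obstruction comes from the data-rate theorem: a stabilizing loop must distinguish at least $M$ symbols per step, where $M$ is the product of the moduli of the unstable poles \citep{tm,nemm}. The schemes that approach this bound are free to choose the real inputs assigned to the symbols. A quantized actuator does not offer this freedom. With $N$ fixed input values, the unstable states that can be kept bounded form a self-affine set, and one needs this set to have interior points.

The known conditions for interior points are much stronger than $N>M$. For $N=2$ and $d$ unstable poles, \citet{hs} require $M\le 2^{1/d}$. \citet{ff} require $N>M^2$, contraction norms below $1/2$, and digits that are generic vectors of the state space. Up to the threshold $N=M$, the available results concern dimension or absolute continuity; see \citet{sol95,hoc,shm19} on the line, \citet{rr} for real diagonal matrices, and \citet{sol25} for similarities. They do not suffice for control, because a set of positive measure may have empty interior \citep{cjpps}.

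\subsection{Contributions}
Our main result, Theorem~\ref{th:main}, is a necessary and sufficient condition for the solvability of the compensation problem. It holds for almost every unstable plant and for all open target sets at once, under Assumption~\ref{as:1} on the loop. The condition compares the growth rate of the periodic solutions in the target set with $M$. When it holds, a finite table of input words keeps the plant in the target set. When it fails, no control law succeeds on a set of initial states of positive measure. As a special case, the threshold for a fixed set of $N$ input values is exactly $N>M$. We also prove a stronger necessary condition for the static compensator of \citet{aft}.

Sufficiency follows from a covering theorem (Theorem~\ref{th:cover}), whose proof has two new steps. The first is a downward induction on the order of derivatives with respect to the poles. It extracts, from any large enough set of input words, a family that depends transversally on all poles at once. The second is an estimate that doubles the integrability exponent of a density while multiplying the time by a factor less than two.

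Several tools are borrowed. The $L^2$ estimates under transversality follow \citet{sol95} and \citet{ps}. Separated subsystems are used by \citet{psh}. We use the counting argument of Erd\H{o}s and Kahane (see \citealp{sol21}) on a sparse set of digits, an idea from \citet{shm14}. The splitting of pairs of words into two classes is modeled on \citet{bg}. The covering property is a recurrent compact set condition in the spirit of \citet{my}. Necessity uses the usual volume count of data-rate theory.

Section~\ref{sec:pb} formulates the problem, and Section~\ref{sec:main} contains the main results. The compensator is constructed in Section~\ref{sec:design}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. Appendix~\ref{app} contains the selection of input words.

\subsection{Notation}
The symbols $\#$, $\vol$, and $\Int$ denote cardinality, Lebesgue measure, and interior, and $\B$ is the closed unit ball of the norm in use. For a square matrix $A$, $\rho(A)$ is the spectral radius and $M(A)=\prod_\lambda\max\{1,|\lambda|\}$, where eigenvalues are counted with multiplicity. The matrix is \emph{hyperbolic} if it has no eigenvalue of modulus one. We write $\Pb$ for probability, $\Ex$ for expectation, and $\|\cdot\|_q$ for the $L^q$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

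\section{Problem Statement}\label{sec:pb}
Consider the plant and the controller
\begin{align}
x_p^+&=A_px_p+B_pu, & y_p&=C_px_p, \label{eq:plant}\\
x_c^+&=A_cx_c+B_cy_p+v, & y_c&=C_cx_c+D_cy_p, \label{eq:ctrl}
\end{align}
with $x_p\in\R^{n_p}$, $x_c\in\R^{n_c}$, and $u\in\R^{n_u}$. They are connected through a uniform quantizer with steps $\theta_1,\dots,\theta_{n_u}>0$:
\[
u_i=\theta_i\sign(y_{c,i})\lfloor |y_{c,i}|/\theta_i\rfloor .
\]
The applied input thus lies in the lattice $\cQ=\theta_1\Z\times\dots\times\theta_{n_u}\Z$, which carries the discrete topology. An \emph{input word} is a finite sequence in $\cQ$. The state matrix of the loop without quantization is
\[
A_{CL}=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\ B_cC_p&A_c\end{bmatrix}.
\]

\begin{assumption}\label{as:1}
We have $\rho(A_{CL})<1$, the pair $(A_p,C_p)$ is observable, and $C_c$ has full row rank.
\end{assumption}

A \emph{compensator} is any rule that computes $v(t)$ from the values of $x_c$ and $y_p$ up to time $t$. The static compensator of \citet{aft} is $v=E(u-y_c)$.

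\begin{problem}\label{pb}
Let $\cU\subset\R^{n_p}\times\cQ$ be open. Find a compensator, a compact set $\cS\subset\cU$, a constant $\bar v$, and a function $T$ with the following property. Every solution with $|(x_p(0),x_c(0))|\le r$ satisfies $|v(t)|\le\bar v$ for all $t$, and $(x_p(t),u(t))\in\cS$ for all $t\ge T(r)$.
\end{problem}

\begin{remark}
This is the uniform global finite-time attractivity requirement of \citet{aft}, with an open target placed on the plant state and the applied input. For instance, $\cU$ may be given by $x_p^\top Ux_p<1$, by bounds on $u$, or by both. The bound on $v$ keeps the closed-loop state within a fixed distance of the unquantized response.
\end{remark}

\begin{definition}
Let $\pi_k(\cS)$ be the number of $k$-periodic sequences $(x_p(t),u(t))_{t\in\Z}$ in $\cS$ that satisfy \eqref{eq:plant}. The \emph{growth rate} of $\cU$ is
\[
G(\cU)=\sup_{\cS\subset\cU\text{ compact}}\ \limsup_{k\to\infty}\pi_k(\cS)^{1/k}.
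\]
\end{definition}

The growth rate does not depend on the controller. If $A_p$ is hyperbolic, each periodic input yields exactly one periodic solution, and that solution is bounded by a constant times $\max_t|u(t)|$.

\section{Main results}\label{sec:main}
\subsection{The solvability criterion}

\begin{theorem}\label{th:main}
Fix $n_p$, $n_u$, and the quantization steps. There is a Lebesgue null set $\cN$ of pairs $(A_p,B_p)$ such that, for every pair outside $\cN$ with $\rho(A_p)>1$ and every open $\cU\subset\R^{n_p}\times\cQ$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G(\cU)>M(A_p)$.
\item[(ii)] There are a nonempty compact set $\cK\subset\R^{n_p}$ and finitely many input words of a common length $k\ge1$ such that, from each $x_p(0)\in\cK$, one of these words gives
\[
(x_p(t),u(t))\in\cU\quad(0\le t<k),\qquad x_p(k)\in\Int\cK .
\]
\item[(iii)] The states $x_p(0)$ from which some input eventually keeps $(x_p,u)$ in a compact subset of $\cU$ do not form a null set.
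\end{enumerate}
Under Assumption~\ref{as:1}, they are also equivalent to:
\begin{enumerate}
\item[(iv)] Problem~\ref{pb} is solvable.
\end{enumerate}
\end{theorem}

The set $\cN$ is specified in Section~\ref{sec:null}. For an unstable plant outside $\cN$, the matrix $A_p$ is hyperbolic and $M(A_p)$ is transcendental. The implication (iii)$\Rightarrow$(i) is proved in this subsection, and the others in Section~\ref{sec:design}.

For these plants, under Assumption~\ref{as:1}, the infimum of the achievable ultimate bounds on a continuous function $\omega(x_p,u)$ is therefore $\inf\{r: G(\{\omega<r\})>M(A_p)\}$. A target that constrains only the input gives a data-rate theorem for fixed actuators.

\begin{corollary}\label{cor}
Let $(A_p,B_p)\notin\cN$ and $\rho(A_p)>1$, and let $\cA\subset\cQ$ be finite. If $\#\cA>M(A_p)$, then (ii) holds with all inputs in $\cA$. Otherwise, inputs in $\cA$ can keep only a null set of initial states bounded.
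\end{corollary}
\begin{proof}
Since $A_p$ is hyperbolic, $G(\R^{n_p}\times\cA)=\#\cA$.
\end{proof}

For example, two input values suffice for almost every unstable plant with $M(A_p)<2$, whatever its order.

The necessity argument is stated next for a system that may have more states than the plant.

\begin{lemma}\label{lem:count}
Let $A_p$ be hyperbolic, and let $x^+=Fx+Lu$ be a linear system that contains \eqref{eq:plant} as a subsystem. Suppose that, from each initial state in a set of positive outer measure, some input in $\cQ$ gives a bounded solution along which $(x_p,u)$ eventually stays in a compact subset of $\cU$. Then there is an algebraic number $\mu$ with $M(F)\le\mu\le G(\cU)$.
\end{lemma}
\begin{proof}
By countable subadditivity, we may assume that these solutions share the same bound, the same compact set $\cS$, the same entry time $T$, and the same first $T$ inputs. Their components in the unstable subspace of $F$ at time $T$ fill a set of positive outer measure in that subspace. The components of the solutions that also share the next $k$ inputs lie in a set of volume at most $CM(F)^{-k}$. Call a word \emph{admissible} if it is the input of a plant solution segment contained in $\cS$. There are thus at least $cM(F)^k$ admissible words of length $k$.

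Fix $K$. Form the directed graph whose vertices are the admissible words of length $2K$, and in which each admissible word of length $2K+1$ is an edge from its prefix to its suffix. Let $H$ be the adjacency matrix and $\mu=\rho(H)$, an algebraic number. Distinct admissible words give distinct paths, so $\mu\ge M(F)$.

A closed path gives a periodic input all of whose windows of length $2K+1$ are admissible. By hyperbolicity, two uniformly bounded plant solutions with the same input on $[t-K,t+K]$ are within $Ce^{-cK}$ of each other at time $t$. For large $K$, the corresponding periodic solutions therefore lie in one compact subset of $\cU$. Hence $G(\cU)\ge\limsup_k(\trace H^k)^{1/k}=\mu$.
\end{proof}

With $F=A_p$, the lemma proves (iii)$\Rightarrow$(i), because $M(A_p)$ is transcendental. It also shows what a static gain must achieve.

\begin{proposition}\label{prop:static}
Let $A_p$ be hyperbolic, $\rho(A_{CL})<1$, and $v=E(u-y_c)$. If
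\[
G(\cU)<M(A_p)\,M(A_c-EC_c),
\]
then $(x_p,u)$ eventually stays in a compact subset of $\cU$ only for a null set of closed-loop initial states.
\end{proposition}
\begin{proof}
All solutions are bounded, since $u-y_c$ is bounded. Moreover,
\[
x_c^+=(A_c-EC_c)x_c+(B_c-ED_c)C_px_p+Eu .
\]
Thus $(x_p,x_c)$ obeys a linear system driven by $u$, whose state matrix is block triangular with diagonal blocks $A_p$ and $A_c-EC_c$. Apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{A covering theorem}
Let $\V=\mathbb{K}_1\times\dots\times\mathbb{K}_s$, where each $\mathbb{K}_i$ is $\R$ or $\mathbb{C}$ and has real dimension $d_i$. Put $d=\sum_i d_i$. Products and powers in $\V$ are taken componentwise, and $|z|=\max_i|z_i|$. For $0<|z_i|<1$, set $M(z)=\prod_i|z_i|^{-d_i}$. In the application, the $z_i$ are the reciprocals of the unstable poles.

A \emph{word} of length $p$ is a polynomial $w(z)=\sum_{t<p}c_tz^t$ with $c_t\in\V$. Its component $w_i$ depends only on $z_i$. A \emph{code} of length $p$ is a finite set $W$ of such words in which $w\ne w'$ implies $w_i\ne w_i'$ for every $i$. We write $W^n$ for the code of all concatenations $\sum_{t<n}z^{pt}w^{[t]}(z)$ with $w^{[t]}\in W$, and call the $w^{[t]}$ the \emph{letters}.

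\begin{theorem}\label{th:cover}
Let $W$ be a code of length $p$. For almost every $z$ with $0<|z_i|<1$ and $\#W>M(z)^p$, there are a closed ball $D\subset\V$ of positive radius and an integer $n\ge1$ such that
\begin{equation}\label{eq:cover}
D\subset\bigcup_{w\in W^n}\bigl(w(z)+z^{pn}\Int D\bigr).
\end{equation}
\end{theorem}

Iterating \eqref{eq:cover} shows that $D$ lies in the attractor of the maps $\xi\mapsto w(z)+z^p\xi$, $w\in W$. This self-affine set therefore has interior points.

It suffices to work on an open ball $\Omega$ on whose closure $0<|z_i|<1$ and $\#W>M(z)^p$. On $\Omega$, all concatenations and their derivatives of any fixed order are uniformly bounded. Fix $R\ge1$ such that $w(z)+z^pR\B\subset R\B$ for all $w\in W$ and $z\in\Omega$. The following selection result is proved in Appendix~\ref{app}. It matters that $\delta$ does not depend on $\eps$.

\begin{proposition}\label{prop:code}
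For almost every $z_0\in\Omega$, there is $\delta>0$ with $|z_0|\le M(z_0)^{-3\delta}$ and the following property. For each $\eps\in(0,\delta)$, there are a code $V\subset W^{\ell/p}$ of some length $\ell$, an open ball $\Omega_0\subset\Omega$ around $z_0$, and $c>0$ such that, with $\Lambda=M(z_0)^\ell$ and $N=\#V$:
\begin{enumerate}
\item[(P1)] $N\ge\Lambda^{1+2\delta}$, and $\Lambda^{-\eps}\le|z_i/z_{0,i}|^\ell\le\Lambda^{\eps}$ on $\Omega_0$.
\item[(P2)] For $z\in\Omega_0$, no point lies in more than $N\Lambda^{\eps-1}$ of the sets $w(z)+z^\ell R\B$, $w\in V$.
\item[(P3)] Let $g=w-w'$, where $w,w'\in V^n$ have different first letters. Then either $|g|\ge c$ on $\Omega_0$, or $|g_i(z_i)-g_i(\tilde z_i)|\ge c|z_i-\tilde z_i|$ for all $i$ and all $z,\tilde z\in\Omega_0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
Take $z_0$ and $\delta$ from Proposition~\ref{prop:code}, and note that $\delta\le1/3$. We show that \eqref{eq:cover} holds almost everywhere in $\Omega_0$ if $\eps$ is small enough in terms of $d$ and $\delta$. This suffices, because countably many such balls cover almost all of $\Omega$.

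\medskip\noindent\emph{Step 1: densities and basic bounds.}
Define
\[
\cL_z\varphi(x)=\frac{M(z)^\ell}{N}\sum_{w\in V}\varphi\bigl(z^{-\ell}(x-w(z))\bigr).
\]
This operator preserves integrals, and it preserves the property of being supported in $R\B$. Choose a countable family of smooth probability densities supported in $R\B$, such that every ball in $R\B$ contains the support of one of them. For two members $\varphi,\tilde\varphi$ of this family, put
\[
\psi_z=\cL_z\varphi-\tilde\varphi,\qquad f_n(z,\cdot)=\cL_z^n\psi_z .
\]
Then $\int\psi_z=0$. We will prove that $\|f_n\|_\infty$ decays exponentially for almost every $z$. All norms are taken in the variable $x$.

Write $a_n\lesssim b_n$ if $a_n\le\Lambda^{C_*\eps n}b_n$ for all large $n$, where $C_*$ depends only on $d$, $\delta$, and the exponent $q$ in use. This absorbs powers of $n$ and constants that depend on $V$, $\Omega_0$, or $\psi$. The threshold for $n$ is uniform in $z$, except in statements marked ``a.e.'' By Markov's inequality and the Borel--Cantelli lemma, for nonnegative $a_n$,
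\begin{equation}\label{eq:BC}
\int_{\Omega_0}a_n(z)\,dz\lesssim b_n\quad\Longrightarrow\quad a_n(z)\lesssim b_n\ \text{ a.e.}
\end{equation}

Let $w$ be uniform in $V^n$. Applying (P2) one letter at a time gives
\begin{equation}\label{eq:frost}
\Pb\bigl(x\in w(z)+z^{\ell n}R\B\bigr)\le\Lambda^{(\eps-1)n}\qquad(x\in\V,\ z\in\Omega_0).
\end{equation}
Since $f_n=M(z)^{\ell n}\,\Ex\,\psi_z(z^{-\ell n}(x-w(z)))$, it follows that
\begin{equation}\label{eq:lip}
|f_n|\lesssim1,\qquad |\nabla_{x_i}f_n|+|\nabla_{z_i}f_n|\lesssim|z_{0,i}|^{-\ell n}\le\Lambda^n .
\end{equation}

Two independent uniform words $w,w'$ have a longest common prefix of $t$ letters with probability at most $N^{-t}$. If they are distinct, then $w-w'=z^{\ell t}g$ with $g$ as in (P3). Both alternatives of (P3) imply
\begin{equation}\label{eq:vol}
\vol\{z\in\Omega_0: g(z)\in 2Rz^{\ell k}\B\}\le C\Lambda^{-(1-d\eps)k}\qquad(k\ge0).
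\end{equation}

\medskip\noindent\emph{Step 2: differences of words are spread out below their natural scale.}
From now on, split $n$ as
\[
n=\tau+j,\qquad \tau=\lceil n/(2+\delta)\rceil ,
\]
so that $\tau\le j\le(1+\delta)\tau$ for large $n$. For independent uniform $w,w'\in V^\tau$, we claim that
\begin{equation}\label{eq:super}
\sup_{y\in\V}\ \Pb\bigl(w(z)-w'(z)\in y+z^{\ell j}\B\bigr)\lesssim\Lambda^{-j}\quad\text{a.e.}
\end{equation}
Tile $\V$ by the images under $z^{\ell j}$ of a grid of cubes of diameter one. The Cauchy--Schwarz inequality over the tiles bounds the supremum by a constant times the probability at $y=0$. By \eqref{eq:vol} and (P1), the integral of that probability over $\Omega_0$ is
\[
\lesssim N^{-\tau}+\sum_{t<\tau}N^{-t}\Lambda^{t-j}\lesssim\Lambda^{-j}.
\]
Now use \eqref{eq:BC}.

\medskip\noindent\emph{Step 3: decay in $L^2$.}
We claim that
\begin{equation}\label{eq:L2}
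\|f_n\|_2^2\lesssim\Lambda^{-\delta n}\quad\text{a.e.}
\end{equation}
Let $\Gamma_z(y)=\int\psi_z(x)\psi_z(x+y)\,dx$. This function is Lipschitz in $(z,y)$, is supported in $2R\B$, and has integral zero in $y$. Let $\chi\ge0$ be smooth with compact support in $\Omega_0$. For independent uniform $w,w'\in V^n$,
\[
\int\chi\,\|f_n\|_2^2\,dz=\Ex\,I,\qquad
I=\int\chi(z)M(z)^{\ell n}\,\Gamma_z\bigl(z^{-\ell n}(w-w')(z)\bigr)\,dz .
\]
Let $t\le n$ be the length of the longest common prefix. By \eqref{eq:vol}, $|I|\lesssim\Lambda^t$. The pairs with $t>n/2$ thus contribute $\lesssim\sum_{t>n/2}N^{-t}\Lambda^t\lesssim\Lambda^{-\delta n}$.

Now let $t\le n/2$ and $k=\ell(n-t)$. Then $|z|^k\le\Lambda^{-\delta n}$ on $\Omega_0$. Suppose that the integrand is nonzero at some $z_*$, so that $|g(z_*)|\le2R\Lambda^{-\delta n}$. For large $n$, the second alternative of (P3) must hold. Hence $g$ is a diffeomorphism of $\Omega_0$ onto its image, with Lipschitz inverse. The image contains a ball of fixed radius around $g(z_*)$, and therefore contains $3Rz_*^k\B$. The preimage of this set, and the support of the integrand, lie within $C\Lambda^{-\delta n}$ of $z_*$. The substitution $y=z_*^{-k}g(z)$ gives
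\[
I=M(z_*)^{-k}\int_{3R\B}\frac{\chi(z)M(z)^{\ell n}}{|\det Dg(z)|}\,\Gamma_z\bigl((z_*/z)^ky\bigr)\,dy .
\]
Replacing $z$ by $z_*$ changes the integrand by at most $Cn\Lambda^{-\delta n}M(z_*)^{\ell n}$, and makes the integral zero. So $|I|\lesssim\Lambda^{t-\delta n}$, and these pairs also contribute $\lesssim\Lambda^{-\delta n}$. Applying \eqref{eq:BC} with countably many $\chi$ proves \eqref{eq:L2}.

\medskip\noindent\emph{Step 4: doubling the exponent.}
Choose an integer $q_0\ge4$, depending only on $d$ and $\delta$, such that
\begin{equation}\label{eq:q0}
\Bigl(2-\frac{d+1/\delta}{q_0}\Bigr)\frac{1+\delta}{2+\delta}\ge1+\frac\delta4 .
\end{equation}
We claim that, for $q\ge q_0$ and $0<\gamma\le q\delta/4$,
\begin{equation}\label{eq:double}
\|f_n\|_q^q\lesssim\Lambda^{-\gamma n}\ \text{ a.e.}\quad\Longrightarrow\quad
\|f_n\|_{2q}^{2q}\lesssim\Lambda^{-(1+\delta/4)\gamma n}\ \text{ a.e.}
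\end{equation}
The idea is that $f_n$ is an average of rescaled translates of $f_j$, and that two translates are nearly independent. The choice of words randomizes their relative position at coarse scales, by Step~2. At fine scales this is done by a change of $z$ too small to affect $f_j$.

Put $\sigma=\gamma/q$ and $m=\lceil\sigma j/\delta\rceil$. Then $\tau-m\ge j/4-1$. Partition $\Omega_0$ by a grid whose cells are products of intervals and squares, with side $|z_{0,i}|^{\ell j}\Lambda^{-\sigma j}$ in the $i$th factor. The pieces $Q$ are convex, and there are at most $C\Lambda^{(1+d\sigma)j}$ of them.

Call $Q$ \emph{good} if it contains a point $z_Q$ at which, for the present $n$, both the bound in \eqref{eq:super} and the assumed bound on $\|f_j\|_q$ hold. Almost every $z$ lies in a good piece for all large $n$. Fix a good $Q$, and put $\phi=|f_j(z_Q,\cdot)|$. By \eqref{eq:lip},
\[
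\|f_j(z,\cdot)-f_j(z_Q,\cdot)\|_\infty\lesssim\Lambda^{-\sigma j}\qquad(z\in Q).
\]
Let $w,w'$ be independent and uniform in $V^\tau$, and put $y_w=z^{-\ell\tau}(x-w(z))$. From $f_n=\cL_z^\tau f_j$ and \eqref{eq:frost}, for $z\in Q$,
\[
f_n(z,x)^2\lesssim\Lambda^{-2\sigma j}+\Lambda^{2\tau}\,\Ex\bigl[\phi(y_w)\phi(y_{w'})\bigr].
\]

Let $\mathcal E$ be the event that $w$ and $w'$ differ within their first $m$ letters. Apply \eqref{eq:frost} to $w$ and to the last $\tau-m$ letters of $w'$. Since $\phi\lesssim1$, the complement of $\mathcal E$ contributes
\[
\lesssim\Lambda^{2\tau}\Lambda^{-\tau}N^{-m}\Lambda^{m-\tau}\le\Lambda^{-2\delta m}\le\Lambda^{-2\sigma j}.
\]
On $\mathcal E$, use H\"older's inequality together with $\Lambda^{2\tau}\Pb(y_w,y_{w'}\in R\B)\lesssim1$. This gives
\[
|f_n(z,x)|^{2q}\lesssim\Lambda^{-2\gamma j}+\Lambda^{2\tau}\,\Ex\bigl[\mathbf 1_{\mathcal E}\,\phi(y_w)^q\phi(y_{w'})^q\bigr].
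\]
Integrating over $x\in R\B$, we obtain
\begin{equation}\label{eq:bil}
\|f_n\|_{2q}^{2q}\lesssim\Lambda^{-2\gamma j}+\Lambda^{\tau}\,\Ex\bigl[\mathbf 1_{\mathcal E}\,\Phi(h(z))\bigr],
\end{equation}
where
\[
h(z)=z^{-\ell\tau}(w-w')(z),\qquad \Phi(y)=\int\phi(x)^q\phi(x+y)^q\,dx .
\]
The function $\Phi$ does not depend on $z\in Q$. It is supported in $2R\B$, and $\int\Phi=\|\phi\|_q^{2q}\lesssim\Lambda^{-2\gamma j}$.

Consider a pair in $\mathcal E$ for which $\Phi\circ h$ does not vanish identically on $Q$. We have $h=z^{-k}g$, with $k=\ell(\tau-t)$ and $t<m$. The diameter of $Q$ is exponentially small in $n$, and so is $g$ on $Q$. Hence the second alternative of (P3) holds, and $|dg_i/dz_i|\ge c$. It follows that
\[
\frac{dh_i}{dz_i}=z_i^{-k}\Bigl(\frac{dg_i}{dz_i}-\frac{k\,g_i}{z_i}\Bigr)
\]
is constant on $Q$ up to a factor $1+o(1)$, with modulus between $c|z_i|^{-k}$ and $C|z_i|^{-k}$. Therefore $h$ is injective on $Q$, and the reciprocal of its Jacobian is $\lesssim\Lambda^{m-\tau}$. Moreover, $h(Q)\subset h(z_Q)+r_nz_Q^{\ell(j-\tau)}\B$, with $1\le r_n\lesssim1$ independent of the pair. A change of variables yields
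\[
\int_Q\Phi(h(z))\,dz\lesssim\Lambda^{m-\tau}\int\Phi(y)\,
\mathbf 1\bigl[(w-w')(z_Q)\in z_Q^{\ell\tau}y+r_nz_Q^{\ell j}\B\bigr]\,dy .
\]
By \eqref{eq:super} at $z_Q$, the indicator has expectation $\lesssim\Lambda^{-j}$ for every $y$. So the integral over $Q$ of the last term in \eqref{eq:bil} is $\lesssim\Lambda^{m-j-2\gamma j}$. Summing over the good pieces gives
\[
\sum_{Q\text{ good}}\int_Q\|f_n\|_{2q}^{2q}\,dz\lesssim\Lambda^{m+d\sigma j-2\gamma j}\lesssim\Lambda^{-(2-(d+1/\delta)/q)\gamma j}.
\]
Since $j\ge n(1+\delta)/(2+\delta)-1$, the claim \eqref{eq:double} follows from \eqref{eq:q0} and \eqref{eq:BC}.

\medskip\noindent\emph{Step 5: uniform convergence.}
By \eqref{eq:lip} and \eqref{eq:L2}, the hypothesis of \eqref{eq:double} holds with $q=q_0$ and $\gamma=\delta$. Each application of \eqref{eq:double} increases $\gamma$ by a fixed factor and decreases $\gamma/q$. After a number of applications that depends only on $d$ and $\delta$, we reach
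\[
\|f_n\|_q^q\lesssim\Lambda^{-(d+1)n}\quad\text{a.e.}
\]
By the gradient bound in \eqref{eq:lip}, $|f_n|\ge\|f_n\|_\infty/2$ on a ball of radius $r$ with $\|f_n\|_\infty\lesssim r\Lambda^n$. Hence
\[
\|f_n\|_\infty^{q+d}\lesssim\Lambda^{dn}\|f_n\|_q^q\lesssim\Lambda^{-n}\quad\text{a.e.}
\]
The constant $C_*$ now depends only on $d$ and $\delta$. If $\eps<1/C_*$, then $\|f_n\|_\infty$ decays exponentially.

For almost every $z$, this holds for all pairs $\varphi,\tilde\varphi$ in the countable family. The choice $\tilde\varphi=\varphi$ shows that $\cL_z^n\varphi$ converges uniformly. The other choices show that the limit does not depend on $\varphi$. The limit is a continuous probability density, so it is positive on some closed ball $D\subset R\B$. Choose $\varphi$ supported in $\Int D$. Then $\cL_z^n\varphi>0$ on $D$ for large $n$. Since $V^n\subset W^{n\ell/p}$, this implies \eqref{eq:cover}.
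\end{proof}

\section{Compensator design}\label{sec:design}
This section completes the proof of Theorem~\ref{th:main}.

\subsection{The exceptional set}\label{sec:null}
First put in $\cN$ the pairs for which $A_p$ has a repeated eigenvalue or is not hyperbolic. For the remaining unstable plants, let $1/z_1,\dots,1/z_s$ be the unstable eigenvalues, taking one from each conjugate pair. In modal coordinates $x_p=(\xi,x_s)$, with $\xi\in\V$, the plant reads
\[
\xi^+=z^{-1}(\xi-\beta(u)),\qquad x_s^+=A_sx_s+B_su .
\]
Here $\beta\colon\R^{n_u}\to\V$ is linear, $\rho(A_s)<1$, and $M(z)=M(A_p)$. The stable part may be absent. An input word of length $p$ defines $w(z)=\sum_{t<p}\beta(u(t))z^t$, and
\begin{equation}\label{eq:back}
\xi(0)=w(z)+z^p\xi(p).
\end{equation}

Locally, $(z,\beta)$ is a smooth submersion of $(A_p,B_p)$: the eigenvalues can be varied with the eigenvectors fixed, and $\beta$ can be varied through $B_p$. Null sets of $(z,\beta)$ thus correspond to null sets of plants. Add to $\cN$ the plants with one of the following properties.
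\begin{enumerate}
\item[(a)] The number $M(z)$ is algebraic, or some component of $\beta$ vanishes at a nonzero point of $\cQ$. When (a) fails, every finite set of input words of equal length defines a code of the same cardinality.
\item[(b)] For one of these countably many codes, $\#W>M(z)^p$ but \eqref{eq:cover} fails for all $D$ and $n$. The inclusion \eqref{eq:cover} is an open condition on $(z,\beta)$, so this set is Borel. It is null by Theorem~\ref{th:cover} and Fubini's theorem.
\item[(c)] The pair $(A_p,b)$ is not controllable, where $b$ is $\theta_1$ times the first column of $B_p$; or the $n_p+1$ coefficients of the characteristic polynomial of $A_p$ are rationally dependent. These plants lie in countably many proper algebraic sets.
\end{enumerate}

\subsection{A table of input words}
\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
Use the norm $\max\{|\xi|,|x_s|\}$, with a norm on $x_s$ in which $A_s$ is a contraction. Let $\cS\subset\cU$ be compact with $\limsup_k\pi_k(\cS)^{1/k}>M(A_p)$. Choose $\eta>0$ such that $(x,u)\in\cS$ and $|\tilde x-x|\le4\eta$ imply $(\tilde x,u)\in\cU$.

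The states occurring in $\cS$ are covered by finitely many balls of radius $\eta$. Hence, for arbitrarily large $p$, more than $M(A_p)^p$ of the $p$-periodic solutions in $\cS$ start in the same ball, with center $(\bar\xi,\bar x_s)$. Their input words are distinct and define a code $W$. Take $p$ so large that $|z|^p\le1/3$ and $\|A_s^p\|\le1/3$.

For each $w\in W$, the backward map \eqref{eq:back} contracts by a factor $1/3$ and has its fixed point within $\eta$ of $\bar\xi$. It therefore maps $D_u=\bar\xi+3\eta\B$ into its interior. In the same way, the forward map of the stable part over $p$ steps sends $D_s=\bar x_s+3\eta\B$ into its interior. Since (b) fails, there are $D$ and $n$ satisfying \eqref{eq:cover}. The ball $D$ lies in the attractor of the backward maps, and hence in $D_u$.

Set $\cK=D\times D_s$. From any point of $\cK$, \eqref{eq:cover} provides a word of $W^n$ that leads to $\Int\cK$. Along this solution, the state lies in $D_u\times D_s$ at every multiple of $p$. During each letter, compare the solution with the periodic solution of that letter. The stable parts differ by at most $4\eta$ at the start, and their difference contracts forward in time. The unstable parts differ by at most $4\eta$ at the end, and their difference contracts backward in time. The two solutions thus stay within $4\eta$ of each other, and so $(x_p,u)\in\cU$ throughout.
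\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
The initial states served by a given word form an open set. Hence $\cK$ is a finite union of compact pieces, each served by one word. Repeated use of this table keeps $(x_p,u)$ in a fixed compact set $\cS\subset\cU$. Finally, $\Int\cK\ne\emptyset$.
\end{proof}

\begin{remark}
By the same compactness argument, the table remains valid under sufficiently small changes of $(A_p,B_p)$, additive disturbances, and errors in the state used to select the word. In particular, among the plants with $1<M(A_p)<\#\cA$, those that satisfy (ii) with inputs in $\cA$ form an open set of full measure.
\end{remark}

\subsection{Realization through the controller}
\begin{proof}[Proof of (ii)$\Rightarrow$(iv)$\Rightarrow$(iii)]
By Assumption~\ref{as:1}, the loop with $v=0$ enters a fixed compact set $\mathcal B$ and remains there, after a time that is uniform on bounded sets of initial states.

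The group generated by $b,A_pb,\dots,A_p^{n_p}b$ is dense in $\R^{n_p}$. This follows from the failure of (c), the Cayley--Hamilton theorem, and Kronecker's theorem. Thus every plant state can be steered into $\Int\cK$ by an input word of length $n_p+1$. On a compact set of states, finitely many such words suffice.

By observability, for $t\ge n_p$ the compensator can compute $x_p(t)$ and $x_p(t+1)$. It can then impose any $\bar u\in\cQ$ as the next input, by choosing
\begin{equation}\label{eq:v}
v(t)=C_c^\dagger\bigl(\bar u-D_cC_px_p(t+1)\bigr)-A_cx_c(t)-B_cy_p(t),
\end{equation}
where $C_c^\dagger$ is a right inverse of $C_c$. The compensator operates in three phases.
\begin{enumerate}
\item Keep $v=0$ until the first time $t\ge n_p$ at which $(x_p,x_c)\in\mathcal B$.
\item Use \eqref{eq:v} and one of finitely many words to steer $x_p(t+1)$ into $\Int\cK$.
\item Use \eqref{eq:v} to apply the table from then on.
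\end{enumerate}
In the last two phases, all signals in \eqref{eq:v} range over fixed compact sets. This solves Problem~\ref{pb}. The implication (iv)$\Rightarrow$(iii) is immediate.
\end{proof}

\section{Examples}\label{sec:ex}
\begin{example}
The aircraft example of \citet{aft} has
\[
A_p=\begin{bmatrix}0.94&0.087\\0.516&0.836\end{bmatrix},\quad
A_c=\begin{bmatrix}0.706&-1.58\\-4.17&-1.88\end{bmatrix},\quad
C_c=\begin{bmatrix}-6.43&-1.43\end{bmatrix}.
\]
Here $M(A_p)\approx1.106$ and $M(A_c)\approx7.92$, with product about $8.76$. Apply Proposition~\ref{prop:static} with $E=0$ to each of the countably many sets of eight input values. It follows that almost every solution of the uncompensated loop uses at least nine quantizer levels infinitely often.

With the gain $E=(-0.0775,\ 0.7222)^\top$ computed in that paper, $\rho(A_c-EC_c)\approx0.79$. The gain thus removes the factor $7.92$ from the lower bound, which is consistent with the reduced control effort observed there in simulation. By Theorem~\ref{th:main}, for almost every plant near this one, some compensator eventually uses only two levels, and any two may be prescribed.
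\end{example}

\begin{example}
The null set in Theorem~\ref{th:main} cannot be removed. The mechanism is similar to that of \citet{cjpps}. Let $\cQ=\Z$, $\cU=\R^2\times\{-1,0,1\}$, and
\[
x_1^+=2x_1+u,\qquad x_2^+=\lambda x_2+u,\qquad 1<\lambda<3/2 .
\]
Then $G(\cU)=3>2\lambda=M(A_p)$, so (i) holds.

Consider a bounded solution that eventually stays in $\cU$, with $x_1(0)$ a dyadic rational. Eventually $x_1$ is an integer with $|x_1|\le1$. If $x_1$ then reaches $\pm1$, boundedness forces $u=\mp1$ forever. Otherwise $u=0$ from some time on. There are only countably many eventually constant inputs, and each determines $x_2(0)=-\sum_t\lambda^{-t-1}u(t)$. The initial states of bounded solutions that eventually stay in $\cU$ therefore form a set with empty interior, and both (ii) and (iv) fail.
\end{example}

\section{Conclusion}\label{sec:concl}
For almost every unstable plant, counting periodic solutions decides which open target sets can be enforced through a uniform input quantizer. The periodic solutions that are counted also supply the words used by the compensator. The same count shows that a static gain can approach this limit only if $M(A_c-EC_c)$ is close to one.

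The result has three limitations. The exceptional set is not explicit, and it contains all plants with poles on the unit circle or with rational data; for such a plant, a table as in (ii) has to be verified directly. The proof gives no bound on the size of the table or on its robustness margin. Finally, the compensator is nonlinear and overrides the given controller near the target, and it remains open how closely a linear compensator can approach the limit.

\appendix
\section{Auxiliary results and definitions}\label{app}
\subsection{Separated codes}
All codes below are subsets of powers of $W$. We write $g_i^{(a)}$ for the $a$th derivative of $g_i$, and $\mathbf e_i$ for the $i$th unit multi-index.

\begin{definition}
Let $\bj=(j_1,\dots,j_s)$ have nonnegative integer entries. Two words $w,w'$ of length $\ell$ are \emph{$\bj$-close at $z$} if
\[
|(w-w')_i^{(a)}(z_i)|\le e^{\sqrt\ell}\,|z_i|^\ell\qquad\text{for all $i$ and all $0\le a\le j_i$.}
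\]
A code is \emph{$\bj$-separated at $z$} if no two distinct words in it are $\bj$-close at $z$.
\end{definition}

The factor $e^{\sqrt\ell}$ serves only to dominate powers of $\ell$. If $w,w'$ are $\bj$-close at $z$ and $w-w'=z^kg$ with $k\le\ell$, then Leibniz's rule gives
\begin{equation}\label{eq:leib}
|g_i^{(a)}(z_i)|\le C\ell^ae^{\sqrt\ell}\,|z_i|^{\ell-k}\qquad(a\le j_i).
\end{equation}

\begin{lemma}\label{lem:trans}
Fix $\bj$. Let $V$ be a code of sufficiently large length $\ell$ that is $(\bj+\mathbf e_i)$-separated at $z_0$ for every $i$. There is $c>0$ such that the following holds on every small enough ball $\Omega_0$ around $z_0$. If $g=w-w'$, where $w,w'\in V^n$ have different first letters, then either
\[
\max_{i,\ a\le j_i}|g_i^{(a)}(z_i)|\ge c\qquad\text{for all } z\in\Omega_0,
\]
or
\[
|g_i^{(j_i)}(z_i)-g_i^{(j_i)}(\tilde z_i)|\ge c|z_i-\tilde z_i|\qquad\text{for all $i$ and all } z,\tilde z\in\Omega_0 .
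\]
Consequently, with $\underline M=\inf_{\Omega_0}M$, for all $b\ge1$ and $k\ge0$,
\begin{equation}\label{eq:sub}
\vol\{z\in\Omega_0:|g_i^{(a)}(z_i)|\le b|z_i|^k\text{ for all $i$ and $a\le j_i$}\}\le Cb^C\underline M^{-k},
\end{equation}
where $C$ does not depend on $g$, $b$, or $k$.
\end{lemma}
\begin{proof}
The letters after the first contribute at most $C\ell^{j_i+1}|z_{0,i}|^\ell$ to $g_i^{(a)}(z_{0,i})$, for $a\le j_i+1$. For large $\ell$, this is less than $(e^{\sqrt\ell}-1)|z_{0,i}|^\ell$. Put $2c=\min_i|z_{0,i}|^\ell$.

If the first letters are not $\bj$-close at $z_0$, then $|g_i^{(a)}(z_{0,i})|\ge2c$ for some $i$ and some $a\le j_i$. If they are $\bj$-close, then separation forces $|g_i^{(j_i+1)}(z_{0,i})|\ge2c$ for every $i$. All these derivatives are Lipschitz uniformly in $g$, so on a small ball they stay within $c$ of their values at $z_0$. This gives the first alternative in the first case. In the second case, integration along segments gives the second alternative.

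Under the second alternative, the $i$th projection of the set in \eqref{eq:sub} has diameter at most $(2b/c)\sup_{\Omega_0}|z_i|^k$, which gives the bound. Under the first alternative, the set is empty unless $k\le C(1+\log b)$, and then the bound is trivial.
\end{proof}

\begin{lemma}\label{lem:descent}
For almost every $z\in\Omega$ and every $\alpha\in(0,1)$, there are codes $V$ of arbitrarily large length $\ell$ that are $\mathbf 0$-separated at $z$ and satisfy $\#V\ge M(z)^{\alpha\ell}$.
\end{lemma}
\begin{proof}
Let $S(m)$ be the same statement, with $V$ required to be $\bj$-separated for every $\bj$ with $\sum_ij_i=m$. We prove $S(m)$ for some large $m$, and then descend to $m=0$.

Consider the series $g=\sum_{t\ge0}z^{pt}\Delta_t$ with $\Delta_t\in W-W$ and $\Delta_0\ne0$. They form a compact family, and each component $g_i$ is a nonzero analytic function on the unit disc. By compactness, there are $r$ and $c>0$ with
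\[
\max_{a\le r}|g_i^{(a)}(z_i)|\ge c\qquad\text{for all such $g$, all $i$, and all } z\in\Omega .
\]
Let $V$ consist of the words of $W^k$ whose last $\lceil k^{2/3}\rceil$ letters are fixed. If $\sum_ij_i=sr$, then some $j_i\ge r$. By \eqref{eq:leib}, two distinct $\bj$-close words of $V$ would give $c\le Ck^re^{\sqrt{pk}}|z|^{pk^{2/3}}$, which is false for large $k$. Since $\#V=(\#W)^{k-o(k)}$, this proves $S(sr)$.

Assume $S(m+1)$, and fix a rational $\alpha\in(0,1)$. For almost every $z_0$, take a long code $V$ given by $S(m+1)$ with an exponent larger than $\alpha$. Lemma~\ref{lem:trans} applies to every $\bj$ with $\sum_ij_i=m$. Choose $\Omega_0$ so small that
\[
\nu:=\min\{\#V,\underline M^{\ell}\}>\sup_{\Omega_0}M^{\alpha\ell}.
\]
Let $P_n(z)$ be the probability that two independent uniform words of $V^n$ are $\bj$-close at $z$ for some such $\bj$. Sort the pairs by the length $t$ of their longest common prefix. Then \eqref{eq:leib} and \eqref{eq:sub} give
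\[
\int_{\Omega_0}P_n(z)\,dz\le e^{o(n)}\sum_{t=0}^n(\#V)^{-t}\underline M^{-\ell(n-t)}\le e^{o(n)}\nu^{-n}.
\]
By the Borel--Cantelli lemma, for almost every $z\in\Omega_0$ we have $P_n(z)\le M(z)^{-\alpha\ell n}$ for all large $n$.

Join two distinct words of $V^n$ by an edge when they are close in this sense. By Tur\'an's theorem, a graph with $K$ vertices and average degree $\bar d$ has an independent set of size at least $K/(1+\bar d)$. Here this number is $1/P_n(z)$, so the independent set is a code of the required size. Countably many balls $\Omega_0$ cover almost all of $\Omega$, and there are countably many $\alpha$. This proves $S(m)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:code}}
Lemma~\ref{lem:descent} provides almost $M(z)^\ell$ words with separated values. We add sparse binary choices to obtain more words, which are distinguished by their first derivatives.

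\medskip\noindent\emph{Step 1: a random word.}
Choose an integer $r$ with $(\#W)^{r-1}>\sup_\Omega M^{pr}$, and put $P=pr$. Fix distinct $w^0,w^1\in W$, and let $\Delta=w^1-w^0$. Let $W_0\subset W^r$ consist of the words with first letter $w^0$. Lemma~\ref{lem:descent} applies to $W_0$ in place of $W$.

Take $z_0$ at which that lemma holds for $W_0$. Assume also that no component of $\Delta(z_0)$ vanishes, and that the $d$ numbers consisting of all $z_{0,i}^P$ and of their conjugates for $\mathbb K_i=\mathbb C$ are distinct. These conditions exclude only a null set.

Given $\eps$, take a code $V_0\subset W_0^k$ of large length $\ell=Pk$ that is $\mathbf 0$-separated at $z_0$ and has $\#V_0\ge\Lambda^{1-\eps/2}$, where $\Lambda=M(z_0)^\ell$. Let $X_0$ be uniform in $V_0$, and let $b_t$ be independent fair bits, independent of $X_0$. Then
\[
X=X_0+Y,\qquad Y=\sum_{t<k}b_tz^{Pt}\Delta ,
\]
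is a random word of $W^{rk}$. Let $\tilde X$ be an independent copy. In what follows, closeness is understood at $z_0$. Given $Y$ and $\tilde X$, separation leaves only a bounded number of choices of $X_0$ for which $X$ and $\tilde X$ are $\mathbf 0$-close. Hence
\begin{equation}\label{eq:c0}
\Pb(X,\tilde X\text{ are $\mathbf 0$-close})\le C/\#V_0 .
\end{equation}

\medskip\noindent\emph{Step 2: a gain from each derivative.}
We claim that there is $\delta>0$, independent of $\eps$ and $V_0$, such that for every $i$,
\begin{equation}\label{eq:c1}
\Pb(X,\tilde X\text{ are $\mathbf e_i$-close})\le e^{o(\ell)}\Lambda^{-3\delta}/\#V_0 .
\end{equation}
Fix $i$, and put $\mu=|z_{0,i}|^{-d_i}>1$. For a polynomial $g$, let
\[
Jg=\bigl(g(z_0),\,g_i^{(1)}(z_{0,i})\bigr)\in\V\times\mathbb K_i\cong\R^{d'},\qquad d'=d+d_i .
\]
Then $J(z^Pg)=TJg$ for an invertible linear map $T$. The vectors $T^tJ\Delta$, $0\le t<d'$, form a basis of $\R^{d'}$. Indeed, by the choice of $z_0$ and Hermite interpolation, $J(F(z^P)\Delta)$ takes every value as $F$ ranges over the real polynomials of degree less than $d'$.

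For $\omega=(\zeta,\zeta')\in\V\times\mathbb K_i$, write $\widehat X(\omega)=\Ex\exp(2\pi\sqrt{-1}\langle\omega,JX\rangle)$, and similarly for $X_0$ and $Y$. Let
\[
\Xi=\{\omega:\ \zeta\in z_0^{-\ell}\B,\ |\zeta'|\le|z_{0,i}|^{-\ell}\}.
\]
Esseen's inequality states that $\Pb(S-\tilde S\in\B)\le C\int_\B|\widehat S|^2$ for independent, identically distributed random vectors $S,\tilde S$. After rescaling, it bounds the probability in \eqref{eq:c1} by
\begin{equation}\label{eq:ess}
\frac{e^{o(\ell)}}{\Lambda\mu^\ell}\int_\Xi|\widehat X_0|^2\,|\widehat Y|^2\,d\omega .
\end{equation}
The large sieve inequality states that $\int_\B|\sum_yc_y\exp(2\pi\sqrt{-1}\langle\zeta,y\rangle)|^2d\zeta\le C\sum_y|c_y|^2$ when the points $y$ are at mutual distance at least one. Since $V_0$ is separated, it gives, for each fixed $\zeta'$,
\begin{equation}\label{eq:sieve}
\int_{z_0^{-\ell}\B}|\widehat X_0(\zeta,\zeta')|^2\,d\zeta\le C\Lambda/\#V_0 .
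\end{equation}

We next count the frequencies at which $\widehat Y$ is large. We have
\[
|\widehat Y(\omega)|=\prod_{t<k}|\cos\pi s_t|,\qquad s_t=\langle\omega,T^tJ\Delta\rangle .
\]
Let $K_t$ be an integer nearest to $s_t$. By the Cayley--Hamilton theorem, $s_t=\sum_{a=1}^{d'}\kappa_as_{t+a}$ with fixed real $\kappa_a$. Choose $\eta>0$ with $\eta(1+\sum_a|\kappa_a|)<1/2$. Given $K_{t+1},\dots,K_{t+d'}$, the integer $K_t$ has at most $C$ possible values. It has only one if $s_t,\dots,s_{t+d'}$ are all within $\eta$ of integers. For $\omega\in\Xi$ and $k\le t<k+d'$, we have $|s_t|\le Ck$.

If $|\widehat Y(\omega)|\ge e^{-c_1k}$, then at most $Cc_1k$ indices $t<k$ satisfy $|s_t-K_t|>\eta$. Choose these indices, and determine the $K_t$ backward from $t=k$. The number of possible sequences $(K_t)$ is at most
\[
(Ck)^{d'}\;C^{(d'+1)(Cc_1k+d')}\sum_{a\le Cc_1k}\binom ka .
\]
For a small $c_1>0$ that depends only on $z_0$ and $P$, this is at most $\mu^{\ell/2}$ for large $k$. Moreover, $K_0,\dots,K_{d'-1}$ determine $\omega$ up to a bounded error. Hence, outside a set of $\zeta'$ of volume $C\mu^{\ell/2}$, we have $|\widehat Y|<e^{-c_1k}$ on $\Xi$.

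Together with \eqref{eq:sieve}, this bounds \eqref{eq:ess} by $e^{o(\ell)}(\mu^{-\ell/2}+e^{-2c_1k})/\#V_0$, which proves \eqref{eq:c1}. Decrease $\delta$ if necessary, so that $|z_0|\le M(z_0)^{-3\delta}$.

\medskip\noindent\emph{Step 3: sampling.}
Let $\eps<\delta$ and $N=\lceil\Lambda^{1+2\delta}\rceil$. Draw $2N$ independent copies of $X$. Discard a draw if it is $\mathbf e_i$-close to another draw for some $i$, or if it is $\mathbf 0$-close to more than $N\Lambda^{\eps-1}$ draws, counting itself.

By \eqref{eq:c1}, the first event has probability at most $e^{o(\ell)}\Lambda^{-\delta/2}$. By \eqref{eq:c0}, the expected number of draws that are $\mathbf 0$-close to a given draw is at most $1+CN\Lambda^{\eps/2-1}$. By Markov's inequality, the probability of the second event also tends to zero. For large $\ell$, some outcome therefore retains at least $N$ draws. They are distinct, and we let $V$ consist of $N$ of them.

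Property (P1) holds on a small enough ball $\Omega_0$. Property (P3) is Lemma~\ref{lem:trans} with $\bj=\mathbf 0$. Finally, take $e^{\sqrt\ell}\ge3R$ and shrink $\Omega_0$ further. Then two words whose sets $w(z)+z^\ell R\B$ meet for some $z\in\Omega_0$ are $\mathbf 0$-close at $z_0$. This gives (P2).\qed

\end{document}
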